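# Learning Concepts by Information Minimization Is Hard: The Exponent 1/2 under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that has solved several tasks can summarize its experience by grouping states into concepts, chosen so that the state says little about the optimal action once the concept and the task are known. For $n$ equiprobable states shared by all tasks, this is clustering under the Kullback–Leibler divergence. Published results leave a gap between APX-hardness and an $O(\log n)$-approximation. Here we prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $(\log n)^{1/2-\varepsilon}$ for any $\varepsilon>0$. This holds for deterministic policies with two actions, even if the algorithm may use $2^{(\log n)^{1/2-\varepsilon}}$ times as many concepts as the optimum. With larger action sets, it is hard to distinguish a loss of $\log\log n$ from a loss of $(\log n)^{1/2-o(1)}$. A short algorithm with loss $O(\sqrt{(\mathrm{OPT}+1)\log n})$ shows that the exponent in this gap cannot be increased.

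## 1 Introduction

An animal cannot keep a separate rule for every situation it meets. It sorts situations into categories and acts alike within each one. The categories must be few enough to remember, and they must also be cheap enough to find. An artificial agent faces both requirements, and a criterion that identifies the best categories answers only the first.

Gomez, Quijano, and Giraldo [1] proposed such a criterion for multi-task reinforcement learning. Their agent first solves its training tasks. It then learns a classifier from states to concepts by minimizing the mutual information between state and action, conditioned on concept and task. They motivate this loss by a bound on regret, and they suggest a pairwise surrogate that might be easier to optimize. This leaves open how well any efficient learner can carry out the second step.

The loss is that of the information bottleneck [2] with a fixed number of clusters. Chaudhuri and McGregor [3] gave an $O(\log n)$-approximation. Approximation schemes exist when the number of clusters is fixed and all probabilities are bounded away from zero [4], a condition that deterministic policies violate. The problem is NP-hard [5], and Cicalese and Laber [6] proved it APX-hard, which is the closest published result to ours. The related entropy impurity problem has a polylogarithmic approximation [7]. Bruno and Vaccaro [8] recently proved NP-hardness of the rate-constrained bottleneck. None of these results excludes a constant-factor approximation.

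This paper makes three contributions. First, under the randomized Exponential Time Hypothesis, we rule out every ratio $(\log n)^{1/2-\varepsilon}$, even with many additional concepts. The hypothesis concerns only worst-case satisfiability, and no conjecture about random instances is used. Second, we obtain the same conditional bound for unweighted Kullback–Leibler clustering and for entropy impurity. Third, as a complement, we show that the exponent of the underlying gap is optimal.

## 2 Concept learning

### 2.1 The multi-task objective

An *instance* consists of a set $\mathcal S$ of $n$ states, a distribution over finitely many tasks, and a table of optimal policies $\pi^*(a|s,c)$. The state $S$ is uniform and independent of the task $C$, and $A\sim\pi^*(\cdot|S,C)$. A classifier $\phi$, possibly stochastic, maps $S$ to a concept $S_\phi$. Its loss is

$$
\mathcal L(\phi)=I(S:A\,|\,S_\phi,C). \tag{1}
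$$

We write $\mathrm{OPT}_k$ for the least loss with at most $k$ concepts. Logarithms are binary.

Let $p_s$ be the law of $(C,A)$ given $S=s$. Since $C$ is independent of $(S,S_\phi)$,

$$
\mathrm{OPT}_k=\min_{q_1,\dots,q_k}\ \frac1n\sum_s\min_j\mathcal D_{KL}(p_s\|q_j), \tag{2}
$$

which is the clustering problem of [3].

For deterministic policies $a_c(s)$, the loss is $H(A|S_\phi,C)$. Every such table arises from a contextual Markov decision process: draw the next state uniformly, and reward only the action $a_c(s)$.

### 2.2 Concepts as approximate intersections

Suppose that a robot has learned how to handle each of $n$ objects in each of several jobs. Two objects can share a concept at no loss exactly when they are handled alike in every job. These concepts are the intersections of partitions described in [1], and sorting the rows of the table finds them.

Now suppose that all rows differ, but the objects fall into large groups, each of which leaves only a few candidate actions per job. Good concepts still exist. We show that finding them is intractable, even if the robot settles for a much larger loss.

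### 2.3 Minimizing the information loss is hard

The *randomized Exponential Time Hypothesis* (rETH) [9], [10] states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $2^{\delta v}$.

**Theorem 1:** *Assume rETH. There is a constant $C_0$ with the following property. Put*

$$
\Gamma(n)=\sqrt{\log n}\;2^{-C_0(\log\log n)^{2/3}}.
$$

*No randomized polynomial-time algorithm, given $k$ and an instance with $n$ states and deterministic policies, distinguishes the two cases*

$$
\mathrm{OPT}_k\le\log\log n\qquad\text{and}\qquad \mathrm{OPT}_{\lfloor k2^{\Gamma(n)}\rfloor}>\Gamma(n)
$$

*with probability at least $2/3$ for all sufficiently large $n$.*

The learner in Theorem 1 knows the policies exactly and may use any classifier. The difficulty is therefore entirely computational.

**Corollary 1:** *Assume rETH and fix $\varepsilon>0$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a classifier with at most $k2^{(\log n)^{1/2-\varepsilon}}$ concepts and loss at most $(\log n)^{1/2-\varepsilon}\mathrm{OPT}_k$. This holds even for deterministic policies with two actions. It also holds for Kullback–Leibler clustering of $n$ unweighted distributions, and for minimizing their entropy impurity, the size-weighted average entropy of the cluster means.*

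In particular, no surrogate loss can be both efficiently optimizable and always within a constant factor of (1). The next result shows how far the gap in Theorem 1 can go.

**Theorem 2:** *There is a randomized polynomial-time algorithm that, given $k$ and an instance as in Section 2.1, returns with probability $1-o(1)$ a classifier with at most $k$ concepts and loss $O(\sqrt{(\mathrm{OPT}_k+1)\log n})$.*

Thus a loss of $\log\log n$ can be efficiently distinguished from a loss of $(\log n)^{1/2+\varepsilon}$. All proofs are in the Supplementary Material.

## 3 Construction

The loss is an average over states. For a satisfiable formula, almost every state must therefore lie in a good concept, yet the reduction has to list the states without knowing an assignment.

We encode an assignment as a polynomial $F$, add a random mask, and take restrictions of $F$ as states. The restrictions of one polynomial form a good concept. The mask makes the distribution of a single restriction computable. This borrows from algebraic proof systems [11] and their zero-knowledge versions [12].

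The mask also threatens to create good concepts that encode no assignment. Two checks exclude them. The first prescribes inner products in a positive definite form, in the spirit of Behrend's construction [13]. The second prescribes random hash values. We analyze these checks with the conditioning argument of [14], [15] and the sampling argument of Katz and Trevisan [16].

### 3.1 Formulas

We start from positive 1-in-3-SAT: given $v$ triples of Boolean variables, make exactly one entry of each triple true. By sparsification [9] and Schaefer's linear-size reduction [17], rETH excludes time $2^{o(v)}$ for this problem.

Throughout, $v$ is sufficiently large. For an integer $m$, put

$$
\begin{gathered}
\Delta=4^m,\quad t=\Delta^m,\quad w=t^m,\quad T=2\Delta t,\quad r=(2T)^m,\quad D=(\Delta^2+2\Delta)T^m,\\
g=2mT,\quad \beta=10gw,\quad d_1=w\Delta^{20m},\quad b=\lceil\Delta^{5/4}\rceil .
\end{gathered}
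$$

Choose the largest $m$ with $w^2\Delta^{22m}\le v$. Then $\log w=2m^3$ and $\log v=4m^3+O(m^2)$, so every fixed power of $\log v$ is $\Delta^{o(1)}$.

Fix a set $\mathcal P$ of $\Delta^2$ primes in $[\Delta^{16}T,2\Delta^{16}T]$. For $p\in\mathcal P$,

$$
r\le D\Delta^{-3/2},\quad D\le w\Delta^{m+3},\quad \beta\le w\Delta^{m+2},\quad p\le\Delta^{m+18},\quad p^{m+2}\le w\Delta^{19m+37}. \tag{3}
$$

**Lemma 1:** *From the formula one can compute in polynomial time:*

- *integers $d_0=O(v\log v/D)$, $d=d_0+2d_1$, and $Q=2^{O(\log^2v)}$;*
- *a symmetric integer matrix $G=G_0\oplus QI_{d_1}\oplus(Q+1)I_{d_1}$ of order $d$, with eigenvalues in $[Q/2,2Q]$;*
- *a matrix $P\in\mathbb Z^{d\times D}$ with entries $O(1)$, supported on the first $d_0$ rows;*
- *a polynomial-time test on pairs of $D\times D$ integer matrices.*

*If the formula is satisfiable, there is $W\in\{0,1\}^{d_0\times D}$ such that $(V^\top GV,P^\top V)$ passes the test for every $V\in\{0,1\}^{d\times D}$ with top block $W$. Conversely, if this pair passes for some $V\in\mathbb Z^{d\times D}$, the formula is satisfiable.*

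The pair has only $o(v)$ bits, so the reduction can guess it. The hard part is to decide whether an integer matrix realizes it.

### 3.2 States and tasks

Use variables $\xi=(\xi_1,\dots,\xi_m)$ and $y=(y_1,y_2)$. An *encoding* is a polynomial with coefficients in $\mathbb R^d$ of the form

$$
F(\xi,y)=N(\xi)+\sum_{e\in\{0,\dots,\Delta\}^2\setminus\{0\}}y^eV_e(\xi).
$$

Here $N$ has individual degrees below $2T$, and each $V_e$ has individual degrees below $T$. Write $F=Z\mu$, where $\mu$ is the vector of the $r+D$ allowed monomials and $Z=[N\ \ V]$ is the coefficient matrix.

Let $\mathcal U$ be the set of the $2^w$ polynomials in $\xi$ with coefficients in $\{0,1\}$ and individual degrees below $t$. For $u\in\mathcal U^2$, write $F[u](\xi)=F(\xi,u(\xi))$, and define $\mu[u]$ in the same way. Their individual degrees are below $2T$.

**States:** A state is a pair $s=(u,x)$. Here $u\in\mathcal U^2$, and $x\in\mathbb Z[\xi]^d$ has individual degrees below $2T$ and coefficients of absolute value at most $2^b$.

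**Tasks:** A task is a pair $(p,i)$, with $p$ uniform in $\mathcal P$ and $i$ uniform in $\mathbb F_p^m$. Its optimal action is

$$
a_{p,i}(u,x)=(u(i),x(i))\bmod p .
$$

**Advice:** Draw independent, uniformly random tables $h_{p,i}:\mathbb F_p^{2+d}\to\{0,1\}^\beta$. An *advice* is a triple $\alpha=(K,B,\eta)$. The advice of an integer encoding is $\alpha(F)$, given by

$$
K=Z^\top GZ,\qquad B=P^\top Z,\qquad \eta(p,i,a)=h_{p,i}(a,F(i,a)\bmod p)\quad(a\in\mathbb F_p^2).
$$

An arbitrary triple of this format is *admissible* if $K$ is symmetric, the entries of $K$ and $B$ are integers of absolute value at most $2^b$, and their $D\times D$ blocks corresponding to $V$ pass the test of Lemma 1.

**Validity:** Given $\alpha$, two states $(u,x)$ and $(u',x')$ are *compatible* if

$$
x(\xi)^\top Gx'(\xi')=\mu[u](\xi)^\top K\,\mu[u'](\xi') \tag{4}
$$

as polynomials. A state is *valid* if it is compatible with itself, satisfies $P^\top x=B\mu[u]$, and has $h_{p,i}(a_{p,i}(s))=\eta(p,i,u(i))$ in every task.

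By (3), advice has $o(v)$ bits, $d_1D=o(v)$, and the tables have size $2^{o(v)}$. A state has $O(w+drb)=O(v\Delta^{-1/4}\log v)=o(v)$ bits.

### 3.3 Satisfiable formulas

A *hint* is a pair of $D\times D$ integer matrices with entries of absolute value at most $2^b$.

**Lemma 2:** *Given the tables and a hint, one can compute in time $2^{o(v)}$ a distribution $\tilde\nu$ on pairs $(\alpha,s)$ with the following property. If the formula is satisfiable, there are a hint and a random integer encoding $F$, both independent of the tables, such that:*

1. *$\alpha(F)$ is admissible and every $(u,F[u])$ is valid for it.*
2. *For uniform $u$ independent of $F$, the law $\nu$ of $(\alpha(F),(u,F[u]))$ is within total variation $v^{-10}$ of $\tilde\nu$, in expectation over the tables.*

Lemma 2 lets us list the states without knowing the assignment.

> **Algorithm 1: From a formula to concept learning instances**
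>
> Draw the tables.
>
> For every hint, every admissible $\alpha$ with $\tilde\nu(\alpha)>0$, and every $j\in\{0,\dots,2v\}$:
>
> 1. Let $\mathcal S$ be the set of valid states with $2^{-j-1}<\tilde\nu(s|\alpha)\le2^{-j}$.
> 2. Put $n=|\mathcal S|$ and $k=\lfloor n2^{-7w/4}\rfloor$.
> 3. If $k\ge1$, output $k$ and the instance with states $\mathcal S$ and the tasks of Section 3.2.

**Lemma 3:** *If the formula is satisfiable, then with probability $1-o(1)$ some output has $\mathrm{OPT}_k=O(m^2)$.*

### 3.4 Unsatisfiable formulas

Let $\psi(u)=(u^e)_{e\in\{0,\dots,\Delta\}^2}$, viewed as a vector over the field $\mathbb R(\xi)$. Consider a family of pairwise compatible valid states. A valid state $(u,x)$ *depends* on the family if it is compatible with every member and $\psi(u)$ lies in the span of the members' vectors.

**Lemma 4:** *If the formula is unsatisfiable and $\alpha$ is admissible, at most $2\Delta2^w$ states depend on any such family.*

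To apply Lemma 4, we must find compatible states inside a concept. We do so by conditioning on the actions in a few tasks. The next lemma makes this affordable.

For a distribution $\rho$ on states and a fixed prime $p$, draw $S\sim\rho$ and put $A_i=a_{p,i}(S)$. Write $\rho(A_i)$ and $\rho(A_{i'}|A_i)$ for the probability and the conditional probability of the observed values.

**Lemma 5:** *With probability $1-o(1)$ over the tables, the following holds for every advice, every distribution $\rho$ on its valid states, and every $p\in\mathcal P$. For independent uniform $i,i'\in\mathbb F_p^m$,*

$$
\Pr\left[2^{-w}\le\rho(A_i)\le\rho(A_{i'})\ \text{ and }\ \rho(A_{i'}|A_i)<2^{-\Delta T}\right]\le2\Delta^{-14}. \tag{5}
$$

Thus one observed action usually confines any more probable action to a short list.

**Lemma 6:** *If the formula is unsatisfiable and the tables satisfy Lemma 5, then in every output each classifier with at most $n2^{-3w/2}$ concepts has loss greater than $w\Delta^{-16}$.*

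## 4 Discussion

The hard instances have few tasks, only a power of $\log n$, and all tasks visit the same states. The obstacle is therefore present before any shift between training and test tasks. It also applies to the compositional classifiers of [1], since a tuple of discrete concepts is itself a discrete concept.

The results have three limits. They concern the information loss, and do not by themselves give a lower bound on regret. They constrain the number of concepts rather than the rate $I(S:S_\phi)$. Finally, Theorem 2 gives a multiplicative ratio $O(\sqrt{\log n})$ only when $\mathrm{OPT}_k=\Omega(1)$. We prove no matching ratio for smaller optima.

## 5 Conclusions

Under rETH, concepts that leave only $\log\log n$ bits of uncertainty about the optimal action can exist, while efficient learners are left with $(\log n)^{1/2-o(1)}$ bits in the worst case. The exponent in this gap is optimal. Constant-factor guarantees for information-based concept learning therefore need further assumptions about the tasks.

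## Supplementary Material

Besides elementary information inequalities, we use three standard facts.

- **Routing [18].** Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ layers, computable in time polynomial in $2^\ell$. Each layer exchanges some of the pairs that differ in one fixed coordinate.
- **Schwartz–Zippel [19].** A nonzero polynomial of total degree $j$ over a field vanishes on at most a fraction $j/|E|$ of a grid $E^\ell$.
- **Redundancy–capacity [20, Sec. 13.1].** For distributions $P_1,\dots,P_j$ on a finite set, $\min_R\max_i\mathcal D_{KL}(P_i\|R)$ is attained at a mixture of the $P_i$.

### A. Proof of Lemma 1

Pad the formula with clauses on fresh variables until it has $2^{\ell-2}\le2v$ clauses. Give each clause four cells $z\in\{0,1\}^\ell$ that differ only in the first two bits. Three cells represent its variable occurrences, and the fourth is unused.

Route the permutation that cycles through the occurrences of each variable and fixes the unused cells. Let $\epsilon_j$ be the unit vector used in layer $j$. Introduce arrays $X_0,\dots,X_{2\ell-1}$ and $E_j,E'_j$, with equations

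$$
\begin{aligned}
X_{j-1}(z)&=E_j(z)+E'_j(z),& X_j(z)&=E_j(z)+E'_j(z\oplus\epsilon_j),\\
X_{2\ell-1}(z)&=X_0(z),& \sum_{\epsilon\in\{0,1\}^2\times\{0\}^{\ell-2}}X_0(z\oplus\epsilon)&=1 .
\end{aligned}
$$

Call an entry *forbidden* if it is an unused cell of $X_0$, a cell of $E_j$ that layer $j$ exchanges, or a cell of $E'_j$ that it does not exchange. When the forbidden entries vanish, the first three equations say that all occurrences of each variable agree. So a Boolean solution with zero forbidden entries exists exactly when the formula is satisfiable.

Let $\Phi$ be twice the sum of the squared residuals, the squares of the forbidden entries, and $x(x-1)$ over all other entries $x$. Each term is nonnegative on the integers. The integer zeros of $\Phi$ are therefore exactly these Boolean solutions.

Put $J=\lfloor\log D\rfloor\le\ell-2$. Stack the arrays in a matrix $W$ with $D$ columns, using the last $J$ bits of $z$ as the column index and ignoring the remaining columns. It has $d_0=O(v\log v/D)$ rows.

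The quadratic part of $\Phi$ is invariant under translations of $z$. It couples only columns at Hamming distance at most one. Hence

$$
\Phi(W)=\sum_{j=0}^J\operatorname{tr}(W^\top\Pi_jWR_j)+\operatorname{tr}(P^\top W)+\Phi(0).
$$

Here $R_0$ is the identity on the used columns, $R_j$ flips the $j$th column bit, and all $R_j$ vanish on unused columns. Since the $R_j$ are symmetric, the factor two in $\Phi$ lets us take each $\Pi_j$ symmetric and integral. All entries of $\Pi_j$ and $P$ are $O(1)$. Pad $P$ with zero rows.

Set

$$
\Lambda=2v^3+1,\qquad Q=\Lambda^{J+2},\qquad G_0=QI+\sum_{j=0}^J\Lambda^{j+1}\Pi_j .
$$

Since $\|\Pi_j\|=O(d)$ and $d\le v$, the eigenvalues of $G$ lie in $[Q/2,2Q]$.

To test a pair $(K_0,B_0)$, first require every diagonal entry of $K_0$ to be at most $2Qd$. Expand its entries in base $\Lambda$, with digits in $(-\Lambda/2,\Lambda/2)$. Let $M_j$ be the matrix of digits of $\Lambda^{j+1}$, and require

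$$
\sum_j\operatorname{tr}(M_jR_j)+\operatorname{tr}B_0+\Phi(0)=0 .
$$

If an integer matrix $V$ has row blocks $W,Y_1,Y_2$, then

$$
V^\top GV=QV^\top V+\sum_j\Lambda^{j+1}W^\top\Pi_jW+Y_2^\top Y_2 .
$$

Every Boolean $V$ meets the diagonal requirement. Whenever that requirement holds, each column of $V$ has squared norm at most $4d$. The entries of $V^\top V$, $W^\top\Pi_jW$, and $Y_2^\top Y_2$ are then $O(d^2)$, so they are the digits. The second requirement becomes $\Phi(W)=0$, which proves both claims. ∎

### B. Proof of Lemma 2

Take $W$ from Lemma 1. Let $V$ have row blocks $W,Y_1,Y_2$, with $Y_1,Y_2$ independent and uniform in $\{0,1\}^{d_1\times D}$. Put

$$
H_0=v^{20}w^{2\Delta},\qquad H_1=v^{20}QH_0 .
$$

Draw the coefficients of $N$ independently, uniformly from $\{1,\dots,H_0\}$ in the first $d_0$ rows and from $\{1,\dots,H_1\}$ in the others.

All resulting entries have $O(\Delta\log v)=o(b)$ bits, and property 1 follows. The hint is $(W^\top G_0W,P^\top V)$, which depends only on $W$. We modify the experiment three times, bounding total variation jointly with the tables. Steps 2 and 3 are collision arguments of the leftover-hash type; compare [21].

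**Step 1: make the state independent of $V$.** The coefficients of $F[u]-N$ are at most $(\Delta+1)^2w^{2\Delta}$. At a cost of $dr(\Delta+1)^2v^{-20}\le v^{-17}$, we may therefore draw $x$ from the law of $N$, independently of $(u,V)$, and set

$$
F=x+\sum_{e\ne0}(y^e-u^e)V_e . \tag{6}
$$

Identify $x$ with its coefficient matrix, with row blocks $x_0,x_1,x_2$. By (6), $K$ and $B$ are computable from $u$, $x$, the hint, $Y_1^\top Y_1$, $Y_2^\top Y_2$, and

$$
V^\top Gx=W^\top G_0x_0+QY_1^\top x_1+(Q+1)Y_2^\top x_2 . \tag{7}
$$

**Step 2: replace the unseen hash values.** The values $\eta(p,i,u(i))$ are computable from the state and the tables. We show that all the others can be replaced by independent uniform strings.

Fix $u,x,Y_2$, and put $\mathcal V=(Y_1^\top Y_1,Y_1^\top x_1)$. Draw two copies of $Y_1$ that are independent given $\mathcal V$. Let $\mathcal J$ be the set of triples $(p,i,a)$, with $a\ne u(i)$, at which the two encodings agree modulo $p$.

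Different triples use disjoint table entries. So, conditionally on the tables and $\mathcal V$, the hash values in question have expected $\chi^2$-divergence from uniform equal to

$$
\mathbb E\,2^{\beta|\mathcal J|}-1\le\sum_{J\ne\emptyset}2^{\beta|J|}\Pr[J\subseteq\mathcal J]. \tag{8}
$$

Fix a nonempty set $J$ of such triples. For some prime $p$, it contains triples at no fewer than $|J|/(\Delta^2p^2)$ distinct positions $i$. Some translate of $\{0,\dots,T-1\}^m$ in $\mathbb F_p^m$ contains at least a fraction $(T/p)^m$ of these positions. Keeping one triple at each gives $j\ge|J|\Delta^{-18m-39}$ triples.

In (6), a triple applies to each row of $Y_1$ the linear form

$$
(a^e-u(i)^e)_{e\ne0}\otimes(\text{evaluation at }i).
$$

The first factor is nonzero, and evaluations on the translated grid are linearly independent. The $j$ forms are therefore independent modulo $p$. Choose $j$ columns on which they are invertible.

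By Jensen's inequality, conditioning also on the other columns can only increase the expected collision probability of the values of these forms. After this conditioning, a collision forces the $j$ chosen Boolean columns to agree, and $\mathcal V$ takes at most $2^{j(D+r)b}$ values. Thus, by (3),

$$
\Pr[J\subseteq\mathcal J]\le2^{j(D+r)b-jd_1}\le2^{-jd_1/2}\le2^{-2\beta|J|}.
$$

There are at most $v$ triples, so (8) is at most $(1+2^{-\beta})^v-1$. The cost of this step is less than $v^{-17}$.

**Step 3: remove the first term of (7).** Let $Y$ be uniform in $\{0,1\}^{d_1\times D}$, and let $X$ be independent and uniform in $\{1,\dots,H_1\}^{d_1\times r}$. We claim that adding one to an entry of $Y^\top X$ changes the law of $(X,Y^\top Y,Y^\top X)$ by $O(\sqrt{d_1}/H_1)$.

Write that entry as $\mathbf y^\top\mathbf x$ for two columns $\mathbf y,\mathbf x$. Let $\omega$ consist of all other columns of $Y$ and $X$, the inner products of $\mathbf y$ with them, and $\mathbf y^\top\mathbf y$. The rest of the triple is a function of $(\omega,\mathbf x)$, and $\mathbf x$ is independent of $(\omega,\mathbf y)$.

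Two copies of $\mathbf y$ that are independent given $\omega$ differ in fewer than four places with probability at most

$$
(d_1+1)^3\,2^{(D+r)b-d_1}\le2^{-d_1/4}.
$$

Let $f$ be the law of $\mathbf y^\top\mathbf x$ given $(\omega,\mathbf x)$. Expand $|\hat f|^2$ using the two copies and average over $\mathbf x$. For $|\theta|\le1/2$ this gives

$$
\mathbb E|\hat f(\theta)|^2\le\min\{1,(2H_1|\theta|)^{-4}\}+2^{-d_1/4}.
$$

By Parseval's identity,

$$
\mathbb E\|f-f(\cdot-1)\|_2^2\le\int_{-1/2}^{1/2}4\pi^2\theta^2\,\mathbb E|\hat f(\theta)|^2\,d\theta=O(H_1^{-3}).
$$

The support has size $O(d_1H_1)$, so Cauchy–Schwarz proves the claim.

Now condition on $x_0$ and put $E=W^\top G_0x_0$. The absolute values of its entries sum to at most $v^5QH_0$. Expression (7) equals

$$
Q(Y_1^\top x_1-E)+(Q+1)(Y_2^\top x_2+E).
$$

Apply the claim one unit at a time to the two independent blocks. This removes $E$ at a cost of at most $v^{-14}$.

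The final experiment uses $W$ only through the hint. It has $2^{o(v)}$ possible random choices, so its law $\tilde\nu$ can be computed by enumeration. The three costs sum to less than $v^{-10}$. ∎

### C. Proof of Lemma 3

Use the correct hint. With probability at least $1-1/v$, the distance between $\nu$ and $\tilde\nu$ is at most $v^{-9}$.

Call the set of pairs $(\alpha,s)$ selected by one choice of $(\alpha,j)$ in Algorithm 1 a *cell*. There are at most $2^v$ possible states, so the cells have total $\tilde\nu$-mass at least $1-v^{-9}-2^{-v}$.

Cells $\mathcal I$ with $\tilde\nu(\mathcal I)<\nu(\alpha)/(10v)$ have total mass at most $1/4$. Cells with $\sum_{\mathcal I}|\nu-\tilde\nu|>v^{-2}\tilde\nu(\mathcal I)$ have total mass at most $2v^{-7}$. Fix a nonempty cell of neither kind.

Let $\mathcal I'$ contain at least a fraction $1/v$ of its $n$ elements. Weights within the cell differ by a factor of at most two, so

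$$
\nu(\mathcal I')\ge\left(\frac1{2v}-\frac1{v^2}\right)\tilde\nu(\mathcal I)\ge\frac{\nu(\alpha)}{40v^2}.
$$

In particular, $\nu(\alpha)>0$. Given $\alpha$, the variable $u$ is still uniform and independent of $F$. Hence some encoding $F$ has at least $2^{2w}/(40v^2)$ of its states $(u,F[u])$ in $\mathcal I'$.

Repeatedly make such a set into a concept and remove it. When fewer than $n/v$ states remain, put them into one last concept. This uses at most $80v^2n2^{-2w}\le k$ concepts.

In every concept but the last, the action in task $(p,i)$ is determined by $u(i)\in\mathbb F_p^2$. Its entropy is at most $2\log p=O(m^2)$. The last concept contributes at most $(\log n)/v\le1$ to the loss. ∎

### D. Proof of Lemma 4

First, any family of pairwise compatible valid states $(u_j,x_j)$ extends to a real encoding. By (4), a linear relation among the vectors $\mu[u_j](\xi)$, over indices $j$ and real points $\xi$, makes the same combination of the $x_j(\xi)$ have zero $G$-norm. Since $G$ is positive definite, that combination vanishes. There is therefore a real matrix $Z$ with $Z\mu[u_j]=x_j$ for all $j$.

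Apply this to the given family together with a dependent state $(u,x)$. The restriction $F[u]$ is linear in $\psi(u)$ over $\mathbb R(\xi)$. So $\psi(u)=\sum_j\lambda_j\psi(u_j)$ implies $x=\sum_j\lambda_jx_j$. A dependent state is thus determined by $u$, and it suffices to count the possible $u$.

If the $\psi(u_j)$ span a proper subspace, all such $u$ are zeros of one nonzero polynomial in $y$, of degree at most $2\Delta$, over $\mathbb R(\xi)$. Schwartz–Zippel on $\mathcal U^2$ gives the bound.

Otherwise the extension $F=Z\mu$ is unique. It is rational, since it is the unique solution of a rational linear system. The polynomial

$$
\mu(\xi,y)^\top(Z^\top GZ-K)\,\mu(\xi',y')
$$

is bilinear in the monomial vectors of $y$ and $y'$. It vanishes on spanning sets by (4), so $Z^\top GZ=K$. In the same way, $P^\top Z=B$. Since $\alpha$ is admissible and the formula is unsatisfiable, Lemma 1 shows that $F$ is not integral.

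Let $M>1$ be the least common denominator of its coefficients, and let $\ell$ be a prime dividing $M$. Some coordinate of $MF$ is nonzero modulo $\ell$. That coordinate vanishes at every dependent $u$, because $F[u]=x$ is integral. The elements of $\mathcal U$ remain distinct modulo $\ell$, so Schwartz–Zippel over $\mathbb F_\ell(\xi)$ gives the same bound. ∎

### E. Proof of Lemma 5

Fix $p$. A *feature* is a pair $(i,f)\in\mathbb F_p^m\times\mathbb F_p^{2+d}$. Any $g$ features at distinct collinear positions *generate* one feature at each position of their line, by interpolation in degree below $g$. The polynomials of a state have total degree below $g$, so its features on a line generate one another. A feature *passes* for $\eta$ if $h_{p,i}(f)=\eta(p,i,a)$, where $a$ consists of the first two coordinates of $f$.

**A property of the tables.** With probability $1-o(1)$, there are no $p$, no $\eta$, and no set of $\sigma$ features, $1\le\sigma\le2^{2w}$, that generates $v\sigma$ distinct passing features.

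To see this, count the possibilities. There are at most $p^{(m+2+d)\sigma}\le2^{v\sigma}$ generating sets. For each, there are at most $(\sigma^gp^m)^{v\sigma}\le2^{3gwv\sigma}$ choices of generated features. If these all pass for some $\eta$, then those with the same $(i,a)$ have equal hashes. This has probability at most

$$
2^{-\beta(v\sigma-p^{m+2})}\le2^{-5gwv\sigma}.
$$

A union bound over these choices, $\sigma$, and $p$ proves the property. Assume it from now on.

**A violation gives many features.** Put $\delta=\Delta^{-14}$, and let $\mathcal E$ be the event in (5). Call a feature $(i,f)$ of positive probability *bad* if $\Pr[\mathcal E\mid i,A_i=f]>\delta$. Bad features pass, since they come from valid states.

If (5) fails, bad features have total probability greater than $\delta$. For some $j\in\{0,\dots,w\}$, those with $2^{-j-1}<\Pr[A_i=f]\le2^{-j}$ then form a set $\mathcal B$ with

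$$
|\mathcal B|\ge\frac{\delta p^m2^j}{w+1}.
$$

Let $\mathcal Y$ be the set of all features with $\Pr[A_i=f]>2^{-j-1}$. Then $|\mathcal Y|\le p^m2^{j+1}\le2^{2w}$. Put

$$
\zeta=\frac{\delta}{8v(w+1)},\qquad R=\lceil\zeta^{-g}\rceil .
$$

We have $v\zeta|\mathcal Y|\le|\mathcal B|/4$. Also $Rg2^{-\Delta T}\le\delta/2$, since $\log R=O(mT\log v)$.

**Each of them has many generating sets.** We claim that every $(i,f)\in\mathcal B$ is generated by $R$ disjoint $g$-subsets of $\mathcal Y$. Suppose that fewer have been chosen, and condition on $A_i=f$.

On $\mathcal E$, we have $i'\ne i$ and $(i',A_{i'})\in\mathcal Y$. Each previously used feature accounts for at most $2^{-\Delta T}$ of the probability of $\mathcal E$. So with probability at least $\delta/2$ we see an unused feature of $\mathcal Y$ at a position other than $i$.

Average over states and over lines through $i$. Some state with $A_i=f$ has at least $\delta(p-1)/2\ge g$ unused features of $\mathcal Y$ on one such line. They provide another generating set, which proves the claim.

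**Sampling.** Keep each element of $\mathcal Y$ independently with probability $\zeta$. Each member of $\mathcal B$ is generated by the kept set with probability at least $1-(1-\zeta^g)^R>1/2$. The expected number generated, minus $v$ times the expected number kept, is therefore positive. Some outcome contradicts the property of the tables. ∎

### F. Proof of Lemma 6

Suppose that a classifier has at most $n2^{-3w/2}$ concepts and loss at most $w\Delta^{-16}$. Write $A_{p,i}=a_{p,i}(S)$. Then

$$
\sum_{p\in\mathcal P}\mathbb E_iH(A_{p,i}|S_\phi)\le w\Delta^{-14}. \tag{9}
$$

**Step 1: short lists.** For each prime, reveal the actions at $\kappa=\Delta^7$ independent uniform positions. Given the positions and $S_\phi$, the revealed values have entropy at most $w\Delta^{-7}$.

For each task $(p,i)$, list the values whose probability is at least $2^{-\Delta T}$ conditionally on $S_\phi$ and on some single revealed action for $p$. The list has size at most $\kappa2^{\Delta T}$. Let $\tilde A_{p,i}$ equal $A_{p,i}$ if that value is listed, and $\perp$ otherwise.

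Fix $p$ and a fresh uniform $i$, and let $\rho$ be the law of $S$ given $S_\phi$. If $\tilde A_{p,i}=\perp$, one of the following occurs:

- The fresh action is strictly less probable under $\rho$ than all $\kappa$ revealed actions. By exchangeability, this has probability at most $1/(\kappa+1)$.
- Some revealed action has probability below $2^{-w}$ under $\rho$. By (9) and Markov's inequality, this has probability at most $\kappa\Delta^{-14}$.
- The event in (5) holds for some revealed position and the fresh one. This has probability at most $2\kappa\Delta^{-14}$.

Therefore

$$
\Pr[\tilde A_{p,i}=\perp]\le4\Delta^{-7}. \tag{10}
$$

**Step 2: near independence.** A *probe* chooses one fresh uniform position for each prime and returns the corresponding values of $\tilde A$. Given $S_\phi$, the data from Step 1, and its positions, a probe has entropy at most $2\Delta^3T$.

Let $e_j$ be this entropy after $j$ earlier probes have also been revealed. Then $e_j-e_{j+1}$ is the conditional mutual information between two fresh probes. The differences telescope, so one with $j<2\Delta^{17}T$ is at most $\Delta^{-14}$. Reveal that many probes.

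Let $\mathcal O$ consist of $S_\phi$ and everything revealed. Given $S_\phi$ and the positions, all revealed values together have entropy at most

$$
w\Delta^{-7}+4\Delta^{20}T^2\le2w\Delta^{-7}. \tag{11}
$$

**Step 3: compatibility.** Draw $S,S'$ independently from the law of the state given $\mathcal O$. Fix $p$ and draw fresh uniform $i,i'$. By Pinsker's inequality, the conditional laws of

$$
(\tilde A_{p,i}(S),\tilde A_{p,i'}(S))\qquad\text{and}\qquad(\tilde A_{p,i}(S),\tilde A_{p,i'}(S'))
$$

have average total variation distance at most $\Delta^{-7}$.

Equation (4), evaluated at $(i,i')$ modulo $p$, depends only on the two actions. It always holds for two actions of one valid state. By (10), it fails for $S,S'$ with probability at most $9\Delta^{-7}$.

If $S,S'$ are incompatible, the difference of the two sides of (4) is a nonzero integer polynomial. Its coefficients have $O(b)<\Delta^2$ bits, so it remains nonzero modulo some $p\in\mathcal P$. Its degree is below $2g\le p/2$, so it is nonzero at no fewer than half of the pairs $(i,i')$. Summing over primes gives

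$$
\Pr[S,S'\text{ are incompatible}]\le18\Delta^{-5}.
$$

Draw $q=(\Delta+1)^2+1$ states independently given $\mathcal O$. With probability $1-o(1)$ they are pairwise compatible. Since $\psi$ has $q-1$ coordinates, one of them then depends on its predecessors.

**Step 4: counting.** Call a state *heavy* if its probability given $\mathcal O$ exceeds $2^{-9w/8}$. By (11) and Markov's inequality, except with probability $8\Delta^{-7}$, the revealed values have probability at least $2^{-w/4}$ given $S_\phi$ and the positions.

For fixed positions, the number of states that are heavy for some concept and some such values is at most

$$
n2^{-3w/2}\cdot2^{w/4}\cdot2^{9w/8}=n2^{-w/8}.
$$

Each sampled state is marginally uniform. It is therefore heavy with probability at most $8\Delta^{-7}+2^{-w/8}$.

By Lemma 4, a sampled state is both non-heavy and dependent on its predecessors with probability at most $2\Delta2^w2^{-9w/8}$. A union bound over the $q$ samples shows that a dependency has probability $o(1)$. This contradicts Step 3. ∎

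### G. Proofs of Theorem 1 and Corollary 1

Algorithm 1 runs in time $2^{o(v)}$. Every output satisfies $7w/4\le\log n\le v$. Hence $\log\log n\ge2m^3$, which exceeds the loss in Lemma 3.

Also $w\Delta^{-16}\ge\sqrt v\,2^{-O((\log v)^{2/3})}$. Since $\Gamma$ is eventually increasing, a suitable $C_0$ gives

$$
\Gamma(n)\le w\Delta^{-16},\qquad k2^{\Gamma(n)}\le n2^{-3w/2}.
$$

Suppose that a polynomial-time distinguisher exists. Reduce its error to $2^{-v}$ by repetition, run it on every output, and accept if it ever reports the first case. By Lemma 3, a satisfiable formula is accepted with probability $1-o(1)$. By Lemmas 5 and 6, an unsatisfiable formula is rejected with probability $1-o(1)$. The total time is $2^{o(v)}$, contradicting rETH. This proves Theorem 1.

For Corollary 1, the loss of a classifier can be evaluated to sufficient accuracy in polynomial time. Since $(\log n)^{1/2-\varepsilon}\log\log n=o(\Gamma(n))$, the stated approximation would distinguish the two cases. Equation (2) gives the claim for Kullback–Leibler clustering. Entropy impurity equals $H(C,A|S_\phi)=H(C)+\mathcal L(\phi)$, and our instances have $H(C)=O(\log\log n)$.

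To obtain two actions, relabel the actions used in each task by elements of $\{1,\dots,n\}$. Replace task $c$ by $n$ equally likely tasks $(c,a)$, whose optimal action indicates whether $a_c(s)=a$. For any distribution $f$, the binary entropy $H_2$ satisfies

$$
H(f)\le\sum_aH_2(f_a)\le H(f)+\log e .
$$

The new loss of every classifier therefore lies between $\mathcal L(\phi)/n$ and $(\mathcal L(\phi)+\log e)/n$. This preserves the multiplicative gap up to a constant. ∎

### H. Proof of Theorem 2

The algorithm tries every integer $1\le\tau\le\log n$ and returns the best classifier found.

A *demonstration* from $s$ consists of a uniform $j\in\{0,\dots,\tau-1\}$ and $j$ independent draws from $p_s$. Its *predictor* $f$ is the posterior mean of $p_S$ under the uniform prior. As in [22], the chain rule gives

$$
\mathbb E\,\mathcal D_{KL}(p_s\|f)=\frac1\tau\,\mathcal D_{KL}\Big(p_s^{\otimes\tau}\,\Big\|\,\frac1n\sum_{s'}p_{s'}^{\otimes\tau}\Big)\le\frac{\log n}\tau .
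$$

Say that $f$ *covers* $s$ if $\mathcal D_{KL}(p_s\|f)\le2(\log n)/\tau$. A demonstration from $s$ covers it with probability at least $1/2$. Draw a pool of $n^3$ demonstrations from each state.

Let $\ell_s$ be the divergence from $p_s$ to its center in an optimal solution of (2). Fix an optimal concept and an integer $1\le\lambda\le\log n$, and consider its states with $\tau\ell_s\le\lambda$. Their demonstration laws are all within divergence $\lambda$ of the law generated by the center. By redundancy–capacity, they are also within $\lambda$ of some mixture of themselves.

By data processing, a draw from this mixture covers any given one of these states with probability at least $2^{-2\lambda-2}$. Hence $\lceil12\cdot4^\lambda\ln n\rceil$ draws miss that state with probability at most $n^{-3}$. These draws can be coupled with distinct members of the pool.

With probability $1-o(1)$, the pool therefore covers all states, and for each $\lambda$ some $O(k4^\lambda\log n)$ of its predictors cover $\{s:\tau\ell_s\le\lambda\}$.

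Order predictors greedily by the number of new states covered. Let $R_s\le n$ be the index of the first one covering $s$. If $M$ predictors cover a set of states, each greedy choice multiplies the shortfall from its size by at most $1-1/M$. So the first $O(k4^\lambda\log^2n)$ choices cover at least $|\{s:\tau\ell_s\le\lambda\}|$ states. For $\lambda>\log n$ this holds trivially. Comparing distribution functions gives

$$
\frac1n\sum_s\log(2+R_s/k)\le2\tau\,\mathrm{OPT}_k+O(\log\log n).
$$

Assign $s$ to concept $R_s\bmod k$. Give each concept a center that puts weight at least $1/(j(j+1))$ on its $j$th predictor. The divergence from $p_s$ to its center is at most $2(\log n)/\tau+2\log(2+R_s/k)$. The loss is therefore

$$
O\left(\frac{\log n}\tau+\tau\,\mathrm{OPT}_k+\log\log n\right).
$$

Since $\mathrm{OPT}_k\le\log n$, one of the values tried is within a constant factor of $\sqrt{\log n/(\mathrm{OPT}_k+1)}$. That value gives the stated bound. ∎
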